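# Lasso–Ridge Refitting Beyond Gaussian Noise: How Small Can the Ridge Penalty Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lasso–Ridge refitting corrects the Lasso by a ridge step on the selected variables. It is known to keep the prediction rate of the Lasso when the ridge penalty exceeds twice the largest absolute row sum of the selected Gram matrix. This work studies how far that penalty can be lowered, for in-sample prediction with worst-case fixed designs and i.i.d. sub-Gaussian noise. With a fixed positive ridge penalty, the refit inherits consistency on all designs if and only if $p=O(n)$ and the noise law has no atom at an endpoint of its support. For noise densities comparable to $(1-|x|)^{\alpha-1}$ on $(-1,1)$, polynomial $p$, and the universal Lasso penalty, we find the exact exponent of the worst-case risk as a function of a deterministic ridge penalty. In particular, over the unit $\ell_1$ ball, least squares after the Lasso has worst-case risk $n^{-1/4+o(1)}$ under uniform noise and is inconsistent under Rademacher noise, while the Lasso has worst-case risk $n^{-1/2+o(1)}$. Polynomial gaps persist under a restricted eigenvalue condition. The lower bounds use explicit designs that depend on the tuning parameters.

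## 1 Introduction

The prediction theory of the Lasso (Tibshirani, 1996) asks little of the noise. Once the penalty dominates $\|X^\top\varepsilon/n\|_\infty$, the usual bounds follow, so they are the same for Gaussian and sub-Gaussian errors. It is natural to expect the same of the refitting steps used to reduce shrinkage bias.

Several results support this expectation. Chzhen et al. (2019) proved oracle inequalities for sign-consistent refits. Liu (2025) introduced the Lasso–Ridge estimator and showed, in Proposition 4.6 of that paper, that it has prediction loss $O_p(\|\beta^0\|_1\sqrt{\log p/n})$ under sub-Gaussian noise when $\lambda_{\mathrm R}>2\|\Sigma_{n,E}\|_\infty$. Here $\Sigma_{n,E}$ is the Gram matrix of the selected set $E$. Liu (2026a) compared the two losses for every $\lambda_{\mathrm R}>0$, with an error term proportional to $|E|/\lambda_{\mathrm R}$. Liu (2026b) treated general quadratic penalties when $E$ is localized near a reference support.

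For least squares refitting, which is the case $\lambda_{\mathrm R}=0$, Belloni and Chernozhukov (2013) obtained the Lasso rate under Gaussian noise and sparse eigenvalue conditions. Lederer (2013) gave upper bounds for arbitrary designs, along with simulations in which refitting is harmful. These works give sufficient conditions. We know of no earlier result that identifies the ridge penalty needed for a given noise law.

We show that this penalty is governed by the edge of the noise distribution. Our contributions are the following.

1. We characterize the i.i.d. sub-Gaussian laws and the dimensions for which a fixed $\lambda_{\mathrm R}>0$ preserves consistency on all designs (Theorem 4.1). The positive half needs no density and allows data-driven tuning.
2. For a family of bounded noise laws and polynomial $p$, we prove upper and lower risk bounds with matching exponents at the universal Lasso penalty (Theorems 4.2 and 4.3, Corollary 4.4).
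3. We show that the factor $2$ in Liu's condition cannot be replaced by any sequence tending to zero, already for Rademacher noise (Corollary 4.5).

Two ingredients have clear precedents. Dalalyan et al. (2017) used Rademacher noise, together with columns made of a shared component and a private coordinate, to slow down the Lasso itself. Our columns have a similar shape, but are arranged so that the Lasso stays accurate and only the refit fails. Our bound on $\mathbb E|E|$ adapts the Gaussian argument of Bellec and Zhang (2021), based on Stein's formula, to densities with an edge.

## 2 Preliminaries and Background

### 2.1 Notation, Norms, and Model Assumptions

The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|M\|_\infty$ is the largest absolute row sum of a matrix $M$. We observe
$$y=X\beta^0+\varepsilon,$$
where $X$ is deterministic, has $n$ rows and at most $p\ge n$ columns, and satisfies $\|X_j\|^2=n$. The $\varepsilon_i$ are i.i.d. with a nondegenerate, centered, sub-Gaussian law $\nu$. After rescaling, we assume $\mathbb Ee^{u\varepsilon_1}\le e^{u^2/2}$ for all $u$.

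We use the restricted eigenvalue of Bickel et al. (2009) with fixed parameters:
$$\kappa(X)=\min\Big\{\frac{\|Xb\|}{\sqrt n\,\|b_T\|}:\ |T|\le4,\ b\ne0,\ \|b_{T^c}\|_1\le5\|b_T\|_1\Big\}.$$

### 2.2 The Lasso Estimator and Its Basic Properties

Let $\hat\beta_{\mathrm L}$ minimize $\frac1{2n}\|y-X\beta\|^2+\lambda_{\mathrm L}\|\beta\|_1$, and put
$$E=\{j:|X_j^\top(y-X\hat\beta_{\mathrm L})|=n\lambda_{\mathrm L}\},\qquad \Sigma_{n,E}=X_E^\top X_E/n.$$
The fit $X\hat\beta_{\mathrm L}$, and hence $E$, is unique. If the columns are in general position, then $X_E$ has full column rank (Tibshirani, 2013). General position holds for linearly independent columns, and it can always be reached by an arbitrarily small perturbation.

For fixed $\lambda_{\mathrm L}$, the fit is a $1$-Lipschitz function of $y$. For almost every $y$, its Jacobian is the orthogonal projection $P_E$ onto the column space of $X_E$ (Tibshirani and Taylor, 2012).

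## 3 Definition of the Refit and of the Noise Classes

The estimator of Liu (2025) is
$$\hat\beta_{\mathrm R}\in\arg\min_{\beta:\ \beta_{E^c}=0}\Big\{\frac1{2n}\|y-X\beta\|^2+\frac{\lambda_{\mathrm R}}2\|\beta-\hat\beta_{\mathrm L}\|^2\Big\}.$$
We compare the losses
$$L_{\mathrm L}=\tfrac1n\|X(\hat\beta_{\mathrm L}-\beta^0)\|^2,\qquad L_{\mathrm R}=\tfrac1n\|X(\hat\beta_{\mathrm R}-\beta^0)\|^2.$$

**Definition 3.1.** The law $\nu$ has an *endpoint atom* if its support has a largest or a smallest point, and that point has positive mass.

**Definition 3.2.** The law $\nu$ has *edge exponent* $\alpha>0$ if it has a density $f$ on $(-1,1)$ such that, for some $K\ge1$,
$$K^{-1}(1-|x|)^{\alpha-1}\le f(x)\le K(1-|x|)^{\alpha-1}.$$
It has edge exponent $0$ if it is supported in $[-1,1]$ and has an atom at $1$.

## 4 Theoretical Results

### 4.1 Inheritance of Consistency

**Theorem 4.1 (Characterization of Inheritance).** Fix $\nu$, a number $\tau>0$, and a sequence $p=p_n\ge n$.

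(i) Suppose that $p=O(n)$ and that $\nu$ has no endpoint atom. Consider any designs, any coefficient vectors, and any tuning parameters $\lambda_{\mathrm L}>0$ and $\lambda_{\mathrm R}\ge\tau$, which may depend on the data. If $L_{\mathrm L}\to0$ in probability, then $L_{\mathrm R}\to0$ in probability.

(ii) Suppose that one of the two conditions fails. Take $\lambda_{\mathrm L}=6\sqrt{\log(2n)/n}$ and $\lambda_{\mathrm R}=\tau$. Then, along a subsequence, there are designs in general position and $4$-sparse vectors $\beta^0$ such that $L_{\mathrm L}\to0$ in probability and $P(L_{\mathrm R}\ge c)\to1$ for some $c>0$.

Interior atoms are thus harmless when $p=O(n)$. Rounding Gaussian noise to the integers preserves inheritance, whereas clipping it at any fixed level destroys inheritance.

### 4.2 Lower and Upper Bounds on the Prediction Loss

**Theorem 4.2 (Lower Bound).** There is a universal constant $C_*$ with the following property. Suppose that $t=\sup\operatorname{supp}\nu$ is finite, and write $q(h)=\nu([t-h,t])$. Let $n\ge28$, and let the numbers $\lambda_{\mathrm L}\ge3t/\sqrt n$, $R\ge128\lambda_{\mathrm L}$, $\tau\ge1$ and $0\le h\le t/4$ satisfy
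$$h\,q(4h)\le\frac{R}{800\sqrt n},\qquad \frac{t^2q(h)}{\tau}\ge C_*\lambda_{\mathrm L}R.\tag{1}$$
Then there exist

- a design with $n-1$ linearly independent columns and $\kappa(X)^2\ge\lambda_{\mathrm L}/(2R)$, and
- a $4$-sparse vector $\beta^0$ with $\|\beta^0\|_1=R$,

such that
$$L_{\mathrm L}\le\frac{\lambda_{\mathrm L}R}8,\qquad \inf_{0\le\lambda_{\mathrm R}\le\tau}L_{\mathrm R}\ge\frac{t^2q(h)}{8C_*\tau}$$
with probability at least $1-P(\|\varepsilon\|_\infty>\sqrt n\lambda_{\mathrm L}/3)-4e^{-nq(h)/32}$.

The infimum covers every data-driven choice of $\lambda_{\mathrm R}\le\tau$. For Rademacher noise, take $h=0$ and $R=128\lambda_{\mathrm L}$. At the universal penalty, the Lasso then has loss $O(\log n/n)$, while every refit with a bounded penalty has loss bounded away from zero.

**Theorem 4.3 (Upper Bound).** Let $\nu$ have edge exponent $\alpha\ge0$, let $X$ be in general position, and let $\lambda_{\mathrm L}$ be deterministic. Let $\lambda_{\mathrm R}$ be possibly random, with $\lambda_{\mathrm R}\ge\tau$ for a number $\tau\ge0$. Put
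$$\Delta=\big(\mathbb E\|\hat\beta_{\mathrm L}-\beta^0\|_1^2\big)^{1/2}\sqrt{\log(2p)/n}.$$
Then, with $C$ depending only on $\nu$ and with $0^0=1$,
$$\mathbb E|E|\le Cn\Delta^{\frac\alpha{1+\alpha}},\qquad \mathbb EL_{\mathrm R}\le2\,\mathbb EL_{\mathrm L}+\frac{C\log(2p)}{1+\tau}\Big(\Delta^{\frac\alpha{1+\alpha}}+\frac1n\Big).$$

### 4.3 The Critical Ridge Penalty

Let $\mathcal P_{1/2}$ be the class of pairs $(X,\beta^0)$ with $X$ in general position and $\|\beta^0\|_1\le1$. Let $\mathcal P_1$ be the subclass in which $\beta^0$ is $4$-sparse and $\kappa(X)\ge1/16$.

**Corollary 4.4 (Exact Exponents).** Let $\nu$ have edge exponent $\alpha\ge0$, and let $\log p=O(\log n)$. Take $\lambda_{\mathrm L}=C_0\sqrt{\log(2p)/n}$ with fixed $C_0\ge3\sqrt2$. Take a deterministic $\lambda_{\mathrm R}\ge0$ with $1+\lambda_{\mathrm R}=n^{\theta+o(1)}$, where $\theta\ge0$. Then, for $\rho\in\{1/2,1\}$,
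$$\sup_{\mathcal P_\rho}\mathbb EL_{\mathrm L}=n^{-\rho+o(1)},\qquad \sup_{\mathcal P_\rho}\mathbb EL_{\mathrm R}=n^{-\min\{\rho,\ \theta+\rho\alpha/(1+\alpha)\}+o(1)}.$$
In particular, the refit has the exponent of the Lasso if and only if $\theta\ge\rho/(1+\alpha)$.

The table lists three examples, up to factors $n^{o(1)}$.

| Noise | $\alpha$ | Least squares risk on $\mathcal P_{1/2}$ | Least squares risk on $\mathcal P_1$ | Critical $\lambda_{\mathrm R}$ on $\mathcal P_{1/2}$ | Critical $\lambda_{\mathrm R}$ on $\mathcal P_1$ |
|---|---|---|---|---|---|
| Rademacher | 0 | $1$ | $1$ | $n^{1/2}$ | $n$ |
| Uniform | 1 | $n^{-1/4}$ | $n^{-1/2}$ | $n^{1/4}$ | $n^{1/2}$ |
| Triangular | 2 | $n^{-1/3}$ | $n^{-2/3}$ | $n^{1/6}$ | $n^{1/3}$ |

Under Gaussian noise, Stein's formula gives $\mathbb E|E|\le Cn\Delta$. The same proof then bounds the risk by $n^{-\rho+o(1)}$ for every $\lambda_{\mathrm R}\ge0$. Bounded noise can therefore be polynomially worse for refitting than Gaussian noise.

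On $\mathcal P_1$, Theorem 4.3 gives $\mathbb E\|\Sigma_{n,E}\|_\infty\le\mathbb E|E|\le n^{1/(1+\alpha)+o(1)}$. Thus, for every $\alpha$, the expected size of Liu's threshold does not exceed the critical polynomial order. The last result rules out even a slowly vanishing multiple of that threshold.

**Corollary 4.5 (Optimal Order of Liu's Condition).** Let the noise be Rademacher, let $\lambda_{\mathrm L}=6\sqrt{\log(2n)/n}$, and let $\xi_n\downarrow0$. There are pairs $(X,\beta^0)\in\mathcal P_1$, with fewer than $n$ columns, such that every choice $\lambda_{\mathrm R}\le\xi_n\|\Sigma_{n,E}\|_\infty$ gives
$$\frac{L_{\mathrm R}}{\lambda_{\mathrm L}\|\beta^0\|_1}\to\infty\quad\text{in probability}.$$

## 5 Conclusion and Further Studies

When many errors lie near their largest possible value, the Lasso can select all the corresponding columns with very small coefficients. This costs the Lasso little. The refit, however, sees only the selected set and its signs, so its penalty has to compensate for the size of that set.

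Our lower bounds are worst-case statements. The designs depend on a deterministic $\lambda_{\mathrm L}$, and they give no lower bound when $\lambda_{\mathrm L}$ is cross-validated. Other open questions are the exact logarithmic factors in Corollary 4.4 and the analogue of Theorem 4.1 at $\lambda_{\mathrm R}=0$.

# Appendix

## A Technical Lemmas and Key Tools

Write $A=X/\sqrt n$, with unit columns $x_j$, and put
$$\lambda=\sqrt n\lambda_{\mathrm L},\quad b^0=\sqrt n\beta^0,\quad \hat b=\sqrt n\hat\beta_{\mathrm L},\quad v=A(\hat b-b^0),\quad r=y-A\hat b=\varepsilon-v.$$
The KKT conditions state that $|x_j^\top r|\le\lambda$ for all $j$, and that $x_j^\top r=\lambda\operatorname{sign}(\hat b_j)$ whenever $\hat b_j\ne0$.

Let $H_\tau=A_E(A_E^\top A_E+\tau I)^{-1}A_E^\top$, with $H_0=P_E$. The refit adds $m=H_{\lambda_{\mathrm R}}r=A_E\hat d$ to the Lasso fit, where
$$A_E^\top(r-m)=\lambda_{\mathrm R}\hat d.\tag{2}$$
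Consequently,
$$nL_{\mathrm L}=\|v\|^2,\qquad nL_{\mathrm R}=\|v+m\|^2=\|(I-H_{\lambda_{\mathrm R}})v+H_{\lambda_{\mathrm R}}\varepsilon\|^2.\tag{3}$$
The eigenvalues of $H_\tau$ are $\mu/(\mu+\tau)$, where $\mu$ runs over those of $A_EA_E^\top$. Hence $\|H_\tau z\|$ is nonincreasing in $\tau$ for every $z$, and
$$H_\tau^2\preceq P_E,\qquad H_\tau^2\preceq A_EA_E^\top/(4\tau).\tag{4}$$

**Lemma A.1 (Two Known Facts).**

(a) (Marton, 1986, 1996.) Every probability measure $Q$ on $\mathbb R^n$ can be coupled with $\nu^{\otimes n}$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(Q\,\|\,\nu^{\otimes n})/2}$.

(b) (Sauer, 1972; Wenocur and Dudley, 1981.) A system of $N$ non-strict affine inequalities in $d$ real variables has at most $\sum_{l\le d}\binom Nl$ patterns of truth values.

**Lemma A.2 (Near Ties Force Violations).** Suppose that $\nu$ has no endpoint atom. For every $\xi\in(0,1)$ there is $\eta\in(0,1)$ such that
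$$P(z^\top\varepsilon\ge s-2\eta)\le\xi+\eta^{-1}P(z^\top\varepsilon>s+\eta)$$
for all $n$, all $s\in\mathbb R$, and all $z\in\mathbb R^n$ with $\xi\le\|z\|\le1$.

*Proof.* Otherwise there are $\eta_k\to0$, numbers $s_k$, and sums $S_k=z_k^\top\varepsilon$ such that
$$P(S_k\ge s_k-2\eta_k)>\xi,\qquad P(S_k>s_k+\eta_k)<\eta_k.$$
The $S_k$ are centered with variance at most one, so the $s_k$ are bounded. Along a subsequence, $s_k\to s$ and $S_k\to S$ in law. The portmanteau theorem gives $P(S>s)=0$ and $P(S=s)\ge\xi$.

If $\|z_k\|_\infty\to0$, then $S$ is a nondegenerate Gaussian by Lindeberg's theorem, which is impossible. Otherwise, we split off the largest entry of $z_k$ and pass to a further subsequence. This gives $S\overset d=a\varepsilon_1+S'$ with $a\ne0$ and independent summands. Their essential suprema are finite and add up to $s$. On the event that the sum equals $s$, both summands equal their essential suprema almost surely. Hence $\nu$ has an endpoint atom, a contradiction. ∎

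For the constructions, let $e_i$ be the standard basis vectors, and set
$$w=\tfrac12(e_1+e_2+e_3+e_4),\quad w'=\tfrac12(e_1-e_2+e_3-e_4),\quad w''=\tfrac12(e_1+e_2-e_3-e_4).$$
Put $\eta_0=1/48$ and $\chi=2\eta_0^2/9$.

**Lemma A.3 (Three Types of Columns).** Let $0<t\le\lambda/3$ and $0\le\gamma\le\eta_0$. Let $u\perp w',w''$ satisfy $\|u\|^2\le17/16$. For $g\in\{-1,0,1\}$ there are numbers $a_g\in[4/9,2/3]$ and $c_g\in[1/2,1]$ with the following properties.

(a) $\frac32\lambda a_g+tc_g=\lambda$.

(b) For every unit vector $\omega\perp u,w',w''$, the following vector has norm one:
$$x(g,\omega)=a_gu+g\eta_0w'+c_g(\omega+\gamma w'').$$

(c) Suppose that $E$ contains $k$ columns $x(g,\omega)$ of each type $g$, all with $x(g,\omega)^\top r=\lambda$, and that their $3k$ vectors $\omega$ are mutually orthogonal. Then, for $\tau>0$,
$$r^\top H_\tau r\ge\frac{\chi^2t^2}{\gamma^2+(1+\tau)/k}.$$

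*Proof.* Put $a(c)=\frac23(1-ct/\lambda)$ and $N(c)=\|u\|^2a(c)^2+(1+\gamma^2)c^2$. Then $N(1/2)<3/4$, $N(1)\ge1$, and $|N'|\le3$ on $[1/2,1]$. Choose $c_0$ and $c_1=c_{-1}$ in this interval with $N(c_g)=1-g^2\eta_0^2$, and set $a_g=a(c_g)$. This gives (a), (b), and $|c_0-c_1|\ge\eta_0^2/3$.

For (c), define $d\in\mathbb R^E$ to equal $a_1/k$ on the $k$ columns of type $0$, $-a_0/(2k)$ on the other $2k$ columns, and zero elsewhere. Then $\|d\|^2\le1/k$. Set
$$\chi'=a_1c_0-a_0c_1=\tfrac23(c_0-c_1),$$
so that $\chi\le|\chi'|\le1$. The $u$ and $w'$ components of $A_Ed$ cancel, and its $w''$ component is $\gamma\chi'$. Therefore
$$\|A_Ed\|^2\le\gamma^2+1/k,\qquad r^\top A_Ed=\lambda(a_1-a_0)=t\chi'.$$
The claim follows from the Cauchy–Schwarz inequality
$$(r^\top A_Ed)^2\le(r^\top H_\tau r)\,(\|A_Ed\|^2+\tau\|d\|^2).\qquad∎$$

**Lemma A.4 (Noise on the Selected Set).** Both $\mathbb E\|P_E\varepsilon\|^2$ and $\mathbb E\|A_E^\top\varepsilon\|^2$ are at most $4+4\log(2p)\,\mathbb E|E|$.

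*Proof.* For a fixed orthogonal projection $P$ and an independent standard Gaussian vector $G$,
$$\mathbb Ee^{\|P\varepsilon\|^2/4}=\mathbb Ee^{G^\top P\varepsilon/\sqrt2}\le\mathbb Ee^{\|PG\|^2/4}=2^{\operatorname{rank}(P)/2}.$$
Jensen's inequality and a sum over all column sets $T$ give
$$\mathbb E\big[\tfrac14\|P_E\varepsilon\|^2-|E|\log(2p)\big]\le\log\sum_T\Big(\frac{\sqrt2}{2p}\Big)^{|T|}\le1.$$
For the second claim, use $(x_j^\top\varepsilon)^2\le4\log(2p)+(2/p)e^{(x_j^\top\varepsilon)^2/4}$ for $j\in E$. The exponential terms, summed over all columns, have expectation at most $2\sqrt2$. ∎

## B Proofs of Main Results

### Proof of Theorem 4.1(i)

By (3), it suffices to show that every subsequence has a further subsequence along which $\|m\|^2=o_p(n)$.

*Step 1: removing the large eigenvalues.* We use a standard subsequence splitting argument. Let $\mu_i$ be the eigenvalues of $AA^\top$, and put
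$$T_n(K)=\frac1n\sum_i\mu_i1\{\mu_i>K\}.$$
These numbers are bounded, because $\sum_i\mu_i\le p=O(n)$. By a diagonal argument, we may assume that $T_n(K)\to T(K)$ for every integer $K$. Let $T(\infty)$ be the limit of the nonincreasing sequence $T(K)$. Choose $K_n\to\infty$ so slowly that $T_n(K_n)\to T(\infty)$ and $K_n\|v\|^2=o_p(n)$.

Let $\Pi$ be the projection onto the eigenvectors with $\mu_i>K_n$. It is deterministic and has rank $d\le p/K_n=o(n)$. Put $Z=(I-\Pi)A$, with columns $z_j$ of norm at most one. Then
$$\|Z^\top v\|^2\le K_n\|v\|^2=o_p(n).\tag{5}$$
Let $\varepsilon'$ be any random vector with law $\nu^{\otimes n}$. Expanding in the eigenvectors gives, for $K\le K_n$,
$$\mathbb E\|Z^\top(\varepsilon-\varepsilon')\|^2\le K\,\mathbb E\|\varepsilon-\varepsilon'\|^2+4n\{T_n(K)-T_n(K_n)\}.\tag{6}$$

*Step 2: rounding the thresholds.* For a signed index $\iota=(j,\sigma)$ with $\sigma=\pm1$, set
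$$z_\iota=\sigma z_j,\qquad s_\iota=\lambda-\sigma x_j^\top\Pi r.$$
The KKT conditions give $z_\iota^\top r\le s_\iota$. If $j\in E$, equality holds for one sign.

Fix $\xi\in(0,1)$, take $\eta$ from Lemma A.2, and put $G=1+\xi^{-1/2}$. Let $\Gamma$ be a finite grid from $-G$ to $G$ with mesh at most $\eta$. Let $\bar s_\iota$ be the smallest element of $\Gamma\cup\{\infty\}$ that is at least $s_\iota$.

The vector $\bar s$ is determined by $O(n)$ fixed affine inequalities in $(\lambda,\Pi r)$, which ranges over a space of dimension $d+1=o(n)$. By Lemma A.1(b), $\bar s$ takes at most $e^{o(n)}$ values.

*Step 3: decoupling.* The law of $\varepsilon$ given $\bar s=s$ has density at most $1/P(\bar s=s)$ with respect to $\nu^{\otimes n}$. Its relative entropy, averaged over $s$, is therefore $o(n)$. Applying Lemma A.1(a) conditionally, we obtain on an enlarged probability space a vector $\varepsilon'\sim\nu^{\otimes n}$ that is independent of $\bar s$ and differs from $\varepsilon$ in $o(n)$ coordinates on average.

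Since $\nu$ has a finite fourth moment, Cauchy–Schwarz gives $\mathbb E\|\varepsilon-\varepsilon'\|^2=o(n)$. Let $n\to\infty$ and then $K\to\infty$ in (6), and use (5). This yields
$$\|Z^\top(r-\varepsilon')\|^2=o_p(n).$$
Call $\iota$ *exceptional* if $|z_\iota^\top(r-\varepsilon')|>\eta$. The number of exceptional indices is $o_p(n)$ and is at most $2p$. Its expectation is thus $o(n)$.

*Step 4: counting ties.* If $z_\iota^\top\varepsilon'>\bar s_\iota+\eta$, then $\iota$ is exceptional. Lemma A.2, applied conditionally on $\bar s$, therefore gives
$$\sum_{\iota:\ \|z_\iota\|\ge\xi}P(z_\iota^\top\varepsilon'\ge\bar s_\iota-2\eta)\le2p\xi+o(n).$$
Now suppose that $z_\iota^\top r=s_\iota$ and that $\iota$ is not exceptional. One possibility is $|z_\iota^\top\varepsilon'|>\xi^{-1/2}$, which has probability at most $\xi$. Otherwise $|s_\iota|\le G$, and then $z_\iota^\top\varepsilon'\ge s_\iota-\eta\ge\bar s_\iota-2\eta$. It follows that $N_\xi=|\{j\in E:\|z_j\|\ge\xi\}|$ satisfies
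$$\mathbb EN_\xi\le4p\xi+o(n).$$
Sub-Gaussianity gives $\mathbb E(z_j^\top\varepsilon)^4\le16$. Splitting the columns according to whether $\|z_j\|<\xi$, we obtain
$$\mathbb E\|Z_E^\top\varepsilon\|^2\le p\xi^2+(16p\,\mathbb EN_\xi)^{1/2}.$$
The left side does not depend on $\xi$, so it is $o(n)$.

*Step 5: the correction.* By (2),
$$\|m\|^2+\lambda_{\mathrm R}\|\hat d\|^2=r^\top m=(\Pi\varepsilon-v)^\top m+\hat d^\top Z_E^\top\varepsilon.$$
Cauchy–Schwarz and $\lambda_{\mathrm R}\ge\tau$ give
$$\|m\|^2\le\|\Pi\varepsilon-v\|^2+\tau^{-1}\|Z_E^\top\varepsilon\|^2.$$
Since $\mathbb E\|\Pi\varepsilon\|^2\le d$, the right side is $o_p(n)$. ∎

### Proof of Theorem 4.1(ii)

Suppose first that $\nu$ has an endpoint atom. Changing the signs of $y$ and $\beta^0$ if necessary, we may place it at the upper endpoint. Theorem 4.2, which is proved independently below, applies for large $n$ with $h=0$, $R=128\lambda_{\mathrm L}$, and $\max(\tau,1)$ in place of $\tau$. Its probability bound tends to one, which proves the claim.

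Suppose next that $p/n\to\infty$ along a subsequence.

*The design.* Choose integers $\ell\to\infty$ with $2^\ell\le p/n$ and $\ell\le\log\log n$. Form $\lfloor(n-4)/\ell\rfloor$ disjoint blocks of size $\ell$ in $\{5,\dots,n\}$, and divide them as evenly as possible among the three types. Put $\mu=\mathbb E|\varepsilon_1|$, and apply Lemma A.3 with
$$t=\mu\sqrt\ell\,(1-\ell^{-1/4}),\qquad u=\tfrac34w,\qquad\gamma=0.$$
The first four columns are $e_1,\dots,e_4$, each with coefficient $b^0_l=n$. For each block $B$ of type $g$, add the $2^\ell$ columns $x(g,\omega)$ with $\omega\in\{\pm\ell^{-1/2}\}^B$, each with coefficient zero. For large $n$ there are at most $p$ columns.

*The Lasso.* Work on the event that $\|\varepsilon\|^2\le2n$ and $\max_{l\le4}|\varepsilon_l|\le\lambda$. Its probability tends to one. Let $r_B$ be the projection of $\varepsilon_B$ onto
$$\{z:\omega^\top z\le t\text{ for all }\omega\}=\{z:\|z\|_1\le t\sqrt\ell\}.$$
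Then $\varepsilon_B-r_B=c_g\sum_\omega\hat b_\omega\omega$ for some $\hat b_\omega\ge0$ that vanish unless $\omega^\top r_B=t$. Taking the inner product with $r_B$ gives $\sum_\omega\hat b_\omega\le2\|\varepsilon_B\|^2/t$.

Choose $\hat b_1,\dots,\hat b_4$ so that $r_1=\dots=r_4=\lambda$. These coefficients are at least $n-2\lambda-4n/t>0$. By Lemma A.3(a),
$$x(g,\omega)^\top r=\lambda+c_g(\omega^\top r_B-t)\in[\lambda/3,\lambda].$$
Thus the KKT conditions hold, and $v_B=\varepsilon_B-r_B$. Moreover,
$$\frac{\|\varepsilon_B\|_1}{\sqrt\ell}-t\ \le\ \|v_B\|\ \le\ \|\varepsilon_B\|\Big(1-\frac{t\sqrt\ell}{\|\varepsilon_B\|_1}\Big)_+.$$
The last factor lies in $[0,1]$ and tends to zero in probability, while $\|\varepsilon_B\|^2/\ell$ is bounded in $L^2$. The square of the upper bound therefore has expectation $o(\ell)$. Together with $|v_l|\le2\lambda$ for $l\le4$, this gives $\|v\|^2=o_p(n)$.

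*The refit.* The lower bound on $\|v_B\|$ equals $\mu\ell^{1/4}+O_p(1)$. Hence, with probability tending to one, each type has at least $k=\lceil n/(4\ell)\rceil$ blocks with $\|v_B\|\ge1$. Each such block contains a selected column. Lemma A.3(c) gives, for large $n$,
$$r^\top m\ge\frac{\chi^2t^2k}{1+\tau}\ge\frac{\chi^2\mu^2n}{5(1+\tau)}.$$
Since $\|r\|\le2\sqrt n$, the ratio $\|m\|^2/n$ is bounded below by a positive constant. By (3), so is $L_{\mathrm R}$.

*General position.* Fix $n$, and perturb the columns on the unit sphere into general position. On $\{\|\varepsilon\|^2\le2n\}$, the norms $\|\hat b\|_1\le\|y\|^2/(2\lambda)$ are uniformly bounded. The fit is unique, so by compactness it is uniformly continuous in $(A,\varepsilon)$.

For a sufficiently small perturbation, each block counted above therefore still contains a column with nonzero coefficient. Its sign is positive, because $x(g,\omega)^\top r\ge\lambda/3$ before the perturbation. In the proof of Lemma A.3(c), the quantities $\|d\|$ and $r^\top A_Ed=\lambda\sum_jd_j$ are unchanged, and $\|A_Ed\|$ changes arbitrarily little. Both conclusions persist. ∎

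### Proof of Theorem 4.2

*Step 1: the design.* Set $C_*=(18/\chi^2)^2$ and
$$\phi=\sqrt{8\lambda_{\mathrm L}/R}\le\tfrac14,\qquad k=\lceil nq(h)/8\rceil,\qquad\gamma=\sqrt{\tau/k}.$$
Conditions (1) imply
$$nh\,q(4h)\le\frac{\lambda}{100\phi^2},\qquad\frac t\gamma\ge\sqrt{C_*}\,\frac\lambda\phi.\tag{7}$$
In particular, $\gamma\le\eta_0$. Apply Lemma A.3 with $u=w+\phi e_5$.

Assign a type $g(j)$ to each $j\in J=\{6,\dots,n\}$, using each type at least $n/4$ times. For $j\in J$, abbreviate $a_j=a_{g(j)}$ and $c_j=c_{g(j)}$. Define
$$x_l=e_l,\quad b_l^0=2\lambda/\phi^2\quad(l\le4),\qquad x_j=x(g(j),e_j),\quad b_j^0=0\quad(j\in J).$$
These $n-1$ columns are linearly independent, and $\|\beta^0\|_1=R$.

For any coefficient vector $b$, the coordinates of $Ab$ in $J$ give $\|b_J\|\le2\|Ab\|$. The fifth coordinate gives $|\sum_Ja_jb_j|\le\|Ab\|/\phi$. The first four coordinates then give
$$\|b_{\{1,\dots,4\}}\|\le(1+1/\phi)\|Ab\|+2\eta_0\|b\|_1.$$
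Hence $\|b\|\le(3+1/\phi)\|Ab\|+\|b\|_1/24$. On the cone defining $\kappa(X)$ we have $\|b\|_1\le12\|b\|$, and so $\|b\|\le4\|Ab\|/\phi$. This proves $\kappa(X)^2\ge\phi^2/16=\lambda_{\mathrm L}/(2R)$.

*Step 2: the event.* We work on the event that

- $\|\varepsilon\|_\infty\le\lambda/3$ and $\max_i\varepsilon_i\le t$;
- each type has at least $k$ indices with $\varepsilon_j\ge t-h$;
- at most $2nq(4h)$ indices have $\varepsilon_j\ge t-4h$.

By Chernoff's bounds, the last two conditions fail with probability at most $3e^{-nq(h)/32}+e^{-nq(4h)/3}$. The event thus has at least the stated probability.

*Step 3: the Lasso solution.* Put $\pi_j=a_j/c_j\in[4/9,4/3]$ and
$$M(\zeta)=\sum_{j\in J}\pi_j(\varepsilon_j-t+\pi_j\zeta)_+.$$
This function is continuous and nondecreasing, with $M(0)=0$. Hence there is a unique $\zeta>0$ such that
$$\phi M(\zeta)+\frac\zeta\phi=\frac\lambda{2\phi}+\varepsilon_5\in\Big[\frac{5\lambda}{12\phi},\frac{7\lambda}{12\phi}\Big].\tag{8}$$
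Write $M=M(\zeta)$. Set $\hat b_j=(\varepsilon_j-t+\pi_j\zeta)_+/c_j$ for $j\in J$, and choose $\hat b_1,\dots,\hat b_4$ so that $r_1=\dots=r_4=\lambda$.

Since $\sum_Ja_j\hat b_j=M$, we have $\sum_J\hat b_j\le\frac94M\le\frac{21}{16}\lambda/\phi^2$. Therefore
$$\hat b_l\ge\frac{11\lambda}{16\phi^2}-\frac{4\lambda}3>0\qquad(l\le4).$$
The remaining residuals are
$$r_5=\varepsilon_5-\phi M=\frac{\zeta-\lambda/2}\phi,\qquad r_j=\min(\varepsilon_j,\ t-\pi_j\zeta)\quad(j\in J).$$
Thus $u^\top r=\frac32\lambda+\zeta$, and Lemma A.3(a) gives
$$x_j^\top r=\lambda-c_j(t-\pi_j\zeta-\varepsilon_j)_+\in[\lambda/3,\lambda].$$
The KKT conditions hold, all signs are positive, and
$$E=\{1,\dots,4\}\cup\{j\in J:\varepsilon_j\ge t-\pi_j\zeta\}.\tag{9}$$

The error satisfies $|v_l|\le4\lambda/3$ for $l\le4$, and $v_5=\phi M$. For $j\in J$ we have $0\le v_j\le\pi_j\zeta$, so $\sum_Jv_j^2\le\zeta M$. By (8),
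$$\|v\|^2\le\frac{64}9\lambda^2+\Big(1+\frac14\Big)\Big(\frac{7\lambda}{12\phi}\Big)^2\le\frac{\lambda^2}{\phi^2}.\tag{10}$$
This is the stated bound on $L_{\mathrm L}$.

*Step 4: many columns are selected.* Suppose that $\zeta\le3h$. Then $\pi_j\zeta\le4h$, and (7) gives
$$M\le\tfrac43\cdot4h\cdot2nq(4h)\le\frac\lambda{9\phi^2}.$$
Also $\zeta\le3t/4\le\lambda/4$. The left side of (8) would then be at most $13\lambda/(36\phi)$, which is impossible. Hence $\pi_j\zeta>h$ for all $j\in J$. By (9), $E$ contains at least $k$ columns of each type.

*Step 5: the correction is large.* Take $\lambda_{\mathrm R}=\tau$, so that $m=H_\tau r$. Since $(1+\tau)/k\le2\gamma^2$, Lemma A.3(c) gives
$$r^\top m\ge\frac{\chi^2t^2}{3\gamma^2}.\tag{11}$$
Define
$$\bar r=2\lambda w-\frac\lambda{2\phi}e_5+\frac t\gamma w''.$$
By (7), $\|\bar r\|\le\lambda/\phi+t/\gamma\le2t/\gamma$. We have $x_j^\top\bar r=\lambda$ for $j\in J$, and $x_l^\top\bar r=\lambda+(t/\gamma)w_l''$ for $l\le4$.

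Equation (2) gives $\tau\hat d_l=\lambda-m_l$ for $l\le4$. Since $\sum_lw_l''=0$,
$$r^\top m=\lambda\sum_{j\in E}\hat d_j=\bar r^\top m-\frac t\gamma\sum_{l\le4}w_l''\hat d_l=\bar r^\top m+\frac t{\gamma\tau}w''^\top m\le\frac{3t}\gamma\|m\|.$$
Together with (11), this yields $\|m\|\ge\chi^2t/(9\gamma)=2t/(\gamma\sqrt{C_*})$. On the other hand, (7) and (10) give $\|v\|\le t/(\gamma\sqrt{C_*})$.

For every $\lambda_{\mathrm R}\le\tau$ we have $\|H_{\lambda_{\mathrm R}}r\|\ge\|m\|$. Hence
$$L_{\mathrm R}\ge\frac{t^2}{C_*n\gamma^2}\ge\frac{t^2q(h)}{8C_*\tau}.\qquad∎$$

### Proof of Theorem 4.3

General position gives $|E|\le n$, which proves the first bound if $\alpha=0$ or $\Delta\ge1$. Otherwise, fix $h\in(0,1)$. Let $\varphi_h$ equal $0$ on $[0,h/2]$, equal $1$ on $[h,1]$, and be linear in between. Put
$$f_h(x)=K(1-|x|)^{\alpha-1}\varphi_h(1-|x|).$$
This function is nonnegative, Lipschitz, and compactly supported in $(-1,1)$. It satisfies $f_h\ge f$ on $\{|x|\le1-h\}$, and $|f_h'|\le Cf/h$ almost everywhere. Thus $\psi=-f_h'/f$ is bounded by $C/h$ and has mean zero under $\nu$.

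Regard $v$ as a function of $\varepsilon$. By Section 2.2, it is Lipschitz, and $\partial_iv_i=(P_E)_{ii}\in[0,1]$ almost everywhere. On $\{|\varepsilon_i|\le1-h\}$, bound $f$ by $f_h$ and integrate by parts in the $i$th coordinate. This gives
$$\mathbb E\,\partial_iv_i\le P(|\varepsilon_i|>1-h)+\mathbb E[v_i\psi(\varepsilon_i)].$$
Sum over $i$, and write $\Psi=(\psi(\varepsilon_i))_{i\le n}$. Then
$$\mathbb E|E|\le Cnh^\alpha+\mathbb E\big[\|A^\top\Psi\|_\infty\|\hat b-b^0\|_1\big].$$
Hoeffding's inequality gives $\mathbb E\|A^\top\Psi\|_\infty^2\le C\log(2p)/h^2$. By Cauchy–Schwarz,
$$\mathbb E|E|\le Cn(h^\alpha+\Delta/h).$$
Take $h=\Delta^{1/(1+\alpha)}$, or let $h\to0$ if $\Delta=0$.

Finally, (3) gives $nL_{\mathrm R}\le2\|v\|^2+2\|H_\tau\varepsilon\|^2$. The second bound now follows from (4) and Lemma A.4. ∎

### Proof of Corollary 4.4

*Upper bounds.* The event $\|A^\top\varepsilon\|_\infty\le2\lambda/3$ fails with probability at most $(2p)^{-3}$. On this event, the basic inequality for the Lasso reads
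$$\tfrac12\|v\|^2\le\tfrac23\lambda\|\hat b-b^0\|_1+\lambda\|b^0\|_1-\lambda\|\hat b\|_1.$$
On $\mathcal P_{1/2}$, it gives $\|\hat b-b^0\|_1\le6\sqrt n$ and $\|v\|^2\le4\lambda\sqrt n$. On $\mathcal P_1$, with $T=\operatorname{supp}(b^0)$, it gives
$$\tfrac12\|v\|^2+\tfrac13\lambda\|(\hat b-b^0)_{T^c}\|_1\le\tfrac53\lambda\|(\hat b-b^0)_T\|_1.$$
The restricted eigenvalue condition then yields $\|v\|+\|\hat b-b^0\|_1\le C\lambda$.

Off the event, use $\frac12\|r\|^2+\lambda\|\hat b\|_1\le n/2+\lambda\sqrt n$, which gives $\|v\|^2+\|\hat b-b^0\|_1\le Cn$. Thus both $\mathbb EL_{\mathrm L}$ and $\Delta$ are at most $n^{-\rho+o(1)}$, uniformly over $\mathcal P_\rho$. Theorem 4.3 completes the upper bounds.

*Lower bounds.* Take $A=I_n$. Let $b^0$ have $\lfloor2\sqrt n/\lambda\rfloor$ nonzero entries if $\rho=1/2$, and one nonzero entry if $\rho=1$, all equal to $\lambda/2$. Then $|y_i|\le\lambda/2+1<\lambda$, so $E$ is empty and $L_{\mathrm L}=L_{\mathrm R}=n^{-\rho+o(1)}$.

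It remains to treat $\theta<\rho/(1+\alpha)$. Put $R=1$ if $\rho=1/2$, and $R=128\lambda_{\mathrm L}$ if $\rho=1$. Both $R/\sqrt n$ and $\lambda_{\mathrm L}R$ are then $n^{-\rho+o(1)}$. Apply Theorem 4.2 with
$$t=1,\qquad\tau=1+\lambda_{\mathrm R},\qquad h=c\,(R/\sqrt n)^{1/(1+\alpha)}.$$
Since $q(h)\asymp h^\alpha$, the first condition in (1) holds for a small constant $c$. The second holds for large $n$, because $\theta+\rho\alpha/(1+\alpha)<\rho$. The resulting pair belongs to $\mathcal P_\rho$, and $L_{\mathrm R}\ge n^{-\theta-\rho\alpha/(1+\alpha)+o(1)}$ with probability tending to one. ∎

### Proof of Corollary 4.5

Let $\ell=\lfloor\frac12\log_2n\rfloor$ and $n'=\lfloor n/\ell\rfloor$. Let the columns of $U\in\mathbb R^{n\times n'}$ be the normalized indicators of disjoint blocks of size $\ell$. The coordinates of $U^\top\varepsilon$ are i.i.d. Their upper endpoint is $t=\sqrt\ell\le\lambda/3$, which has mass $q=2^{-\ell}\ge n^{-1/2}$. The next support point is $t-2/\sqrt\ell$.

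Apply Theorem 4.2 to this law in dimension $n'$, with the same normalized penalty $\lambda$, and with $\phi=1/4$, $h=0$ and $\tau=\max(1,3\xi_nn'q)$. Its conditions hold for large $n$, because
$$\frac{t^2n'q}{\tau\lambda^2}=\frac\ell{\lambda^2}\min\Big(n'q,\frac1{3\xi_n}\Big)\to\infty.\tag{12}$$
Let $A'$ be the resulting normalized design, and use $A=UA'$. Since $U$ is an isometry, this preserves the Gram matrix, the set $E$, and the norms $\|v\|$ and $\|v+m\|$.

On the event in Step 2 of that proof, $M\ge(4/9)^2k\zeta$. By (8), $\zeta=O(\lambda/k)=o(\ell^{-1/2})$. Equation (9) then shows that only indices at the endpoint are selected from $J$. Hence
$$\|\Sigma_{n,E}\|_\infty\le|E|\le4+2n'q\le3n'q,$$
and so $\lambda_{\mathrm R}\le\tau$. Theorem 4.2 gives $nL_{\mathrm R}\ge t^2n'q/(8C_*\tau)$ with probability tending to one. Since $n\lambda_{\mathrm L}\|\beta^0\|_1=128\lambda^2$, the claim follows from (12). ∎

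## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.

Chzhen, E., Hebiri, M. and Salmon, J. (2019). On Lasso refitting strategies. *Bernoulli* 25, 3175–3200.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

Lederer, J. (2013). Trust, but verify: benefits and pitfalls of least-squares refitting in high dimensions. arXiv:1306.0113.

Liu, G. (2025). Lasso–Ridge refitting: a two-stage estimator for high-dimensional linear regression. arXiv:2512.10632.

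Liu, G. (2026a). Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100.

Liu, G. (2026b). Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32, 445–446.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability* 24, 857–866.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 145–147.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* 58, 267–288.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* 7, 1456–1490.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Annals of Statistics* 40, 1198–1232.

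Wenocur, R. S. and Dudley, R. M. (1981). Some special Vapnik–Chervonenkis classes. *Discrete Mathematics* 33, 313–318.
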